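# On the Role of Domination in Multistage Stochastic Decision Problems with Estimated Probability Measures

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask when the probability measures of a multistage stochastic decision problem can be replaced by estimates if costs and constraints are only measurable in the states. The horizon is finite, the action space is compact and the costs are bounded. Costs, constraints and transition measures (in total variation) are continuous in the actions. The estimate is computed from independent trajectories with random actions and does not use the costs or constraints. We construct one estimator whose strategies asymptotically lose at most a horizon-dependent multiple of the *singular mass* of the model. Conversely, after a suitable relabelling of one state, every estimator loses almost the whole singular mass on some problem, at all sample sizes. Hence a class of models closed under relabelling admits an estimator with asymptotically optimal strategies if and only if each of its models has dominating measures, which need not be known. Among decision-independent models, the dominated ones also form a maximal relabelling-invariant class for estimating optimal values.

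## 1 Introduction

A decision maker who acts in several stages rarely knows the distribution of the states. Usually a model is fitted to recorded trajectories, and the backward procedure is then carried out in the fitted model. The same fit may serve for many cost functionals. These can be discontinuous in the states, as happens with threshold payments or probabilistic objectives.

Extending work of Langen [10], Mänz and Vogel [11] proved stability statements that need no continuity with respect to the states. They point out that this approach suits a random setting, and they mention a dominating measure as one way to verify their convergence hypothesis. This suggests a question: *for which models can approximations that work for all such costs be obtained from data?*

For a single decision taken before any observation, the empirical measure always gives consistent optimal values. As soon as a decision follows an observation, two requirements conflict. A measurable cost can distinguish the observed trajectories from all nearby ones, so the estimate should stay on the data. But if it does, the first state typically reveals the whole future.

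Earlier results avoid this conflict through continuity or a known reference measure. Pflug and Pichler [14] build trees by kernel smoothing. The adapted empirical measure of Backhoff, Bartl, Beiglböck and Wiesel [2] is consistent in the nested distance for every law on a cube; see [1] for unbounded states. The nested distance does not control measurable costs. Keehan and Royset [9] treat independent stages under equi-semicontinuity assumptions. Kara and Yüksel [7] admit measurable costs when the kernels converge in total variation, and show that setwise convergence is in general insufficient. Estimation in total variation is possible with a known dominating measure [3], but not for all laws, by a theorem of Devroye and Györfi [5].

We show that domination is the exact condition. We work with horizon $m$, compact action spaces, bounded costs, continuity in the actions, and estimators that do not use the problem to be solved. To a model $P$ we attach a number $\sigma(P)\in[0,1]$ which vanishes exactly when dominating measures exist. The best asymptotic loss that can be guaranteed for all problems and all relabellings of the states lies between
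$$\sigma(P)\qquad\text{and}\qquad 20m^2(m+1)\,\sigma(P).$$
One estimator attains the upper bound for all models, including those with decision-dependent probability measures. It needs no reference measure and no continuity in the states. The lower bound needs only an analytic change of scale in one state.

Our estimator combines the conditioning on cells of [2] with resampling in the manner of the local bootstrap [13]. It can also be viewed as a histogram of the type in [3] with empirical marginals as reference measures. Replacing a known dominating measure by an empirical one occurs in [6]. Randomization over singular laws, which underlies our lower bounds, is the idea of [5].

Section 2 describes the model and Section 3 introduces the singular mass. Section 4 contains the estimator and the upper bound. Sections 5 and 6 prove the converse statements for strategies and for optimal values.

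## 2 Mathematical Model

Let $N:=m+1$. States belong to an uncountable standard Borel space $\mathbb S$, and actions to a compact metric space $\mathbb A$ with at least two points. We write $\bar s_k=(s_1,\dots,s_k)$, $\bar x_k=(x_1,\dots,x_k)$ and $h_k=(\bar s_k,\bar x_k)$; $h_0$ is empty. Capital letters denote the corresponding random variables. A *Carathéodory function* is a bounded Borel function which, for fixed states, is continuous in the actions. The total variation norm is $\|\cdot\|$.

A *model* $P$ consists of Borel kernels $P_k(\cdot|h_{k-1})$, $k=1,\dots,N$, which give the distribution of $S_k$. It is *regular* if, for fixed states, these are continuous in the actions with respect to $\|\cdot\|$. Every model with finite $\mathbb A$ is regular. So is every *exogenous* model, i.e. one whose kernels do not depend on the actions.

A *problem* consists of Borel total costs $F(\bar s_N,\bar x_m)\in[0,1]$ and nonempty compact constraint sets $D_k(h_{k-1},s_k)\subset\mathbb A$ with Borel graphs. It is *continuous* if $F$ is a Carathéodory function and, for fixed states, the $D_k$ are continuous in the actions in the Kuratowski–Painlevé sense. A strategy $\vartheta$ is given by Borel decision functions $x_k=\delta_k(\bar s_k)$ and induces a law $P_\vartheta$ of the trajectory. The optimal value $V$ is the infimum of $\mathbb E_\vartheta F$ over the strategies that obey the constraints. The Bellman recursion is
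$$\Phi_N:=F,\qquad f_{k-1}(h):=\int\Phi_k(h,s)\,P_k(ds|h),\qquad \Phi_k(h,s):=\min_{x\in D_k(h,s)}f_k(h,s,x).\tag{1}$$

We use the following selection theorem [4]: if a Borel function is lower semicontinuous (l.s.c.) on the nonempty compact sections of a Borel set, its minimum over the sections is Borel and is attained by a Borel selection. Together with Berge's theorem it shows that, for a regular model and a continuous problem, all functions in (1) are Carathéodory functions and $V=f_0$.

For a function $g$ of the trajectory and models $P,Q$, put
$$\|g\|_P:=\sup_\vartheta\int|g|\,dP_\vartheta,\qquad d(P,Q):=\sup_\vartheta\|P_\vartheta-Q_\vartheta\|.$$
These suprema ignore the constraints. Randomized strategies, being mixtures of deterministic ones, may be included. For a Carathéodory function $g$ of $h_k$, selection gives
$$\big\|\max_{x_k\in\mathbb A}|g|\,\big\|_P=\|g\|_P.\tag{2}$$

Fix a probability measure $\lambda$ with support $\mathbb A$. Under *exploration*, each action is drawn from $\lambda$ independently of the past. Let $\mu_k$ be the resulting law of $S_k$, and $\pi:=\mu_1\otimes\dots\otimes\mu_N$. The data are independent exploration trajectories $(S^t,X^t)$, $t=1,2,\dots$

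**Definition 1.** *An estimator is a sequence of models $P^{(n)}$ whose kernels are jointly measurable in the history and the first $n$ trajectories, and do not depend on the problem. The quantities in (1) for $P^{(n)}$ carry the superscript $(n)$. A plug-in strategy $\vartheta_n$ chooses at each history a minimizer of $f_k^{(n)}$ over $D_k$. Its loss is $\mathbb E_{\vartheta_n}F-V$, computed in the true model with the data held fixed.*

A *relabelling* $\varphi=(\varphi_1,\dots,\varphi_N)$ consists of Borel bijections of $\mathbb S$. In the model $\varphi P$ the state $S_k$ is recorded as $\varphi_k(S_k)$.

## 3 Dominated Models

**Lemma 1.** *For models $P,Q$ let $u_k(h):=\|P_k(\cdot|h)-Q_k(\cdot|h)\|$. Then*
$$\|u_k\|_Q\le2d(P,Q),\qquad d(P,Q)\le\sum_k\|u_k\|_Q.$$
*If both models are regular and the problem is continuous, then $\|f_k^P-f_k^Q\|_Q\le2N\,d(P,Q)$.*

*Proof.* For probability measures $\alpha,\alpha'$ and kernels $\kappa,\kappa'$ we have $\|\alpha\otimes\kappa-\alpha\otimes\kappa'\|=\int\|\kappa-\kappa'\|\,d\alpha$ and $\|\alpha\otimes\kappa-\alpha'\otimes\kappa\|=\|\alpha-\alpha'\|$. The first two assertions follow by the triangle inequality. The third follows from (2) and
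$$|f^P_{k-1}-f^Q_{k-1}|\le u_k+\int\max_{x_k}|f^P_k-f^Q_k|\,dQ_k,$$
where the integral is absent for $k=N$. □

**Lemma 2.** *If $P$ is regular and a Carathéodory function $g\ge0$ has expectation zero under exploration, then $\|g\|_P=0$.*

*Proof.* The expectation $\mathbb E_{\bar x}g$ under a constant strategy $\bar x\in\mathbb A^m$ is continuous in $\bar x$ and has $\lambda^m$-integral zero. Hence it vanishes. If $\vartheta$ takes values in a countable dense set $A_0$, then $\mathbb E_\vartheta g\le\sum_{\bar x\in A_0^m}\mathbb E_{\bar x}g=0$. The Bellman recursion for $\sup_\vartheta\mathbb E_\vartheta g$ involves only Carathéodory functions, so restricting the actions to $A_0$ does not change its value. □

Let $P$ be regular. By Doob's theorem, the density of $P_k(\cdot|h)$ with respect to $P_k(\cdot|h)+\mu_k$ can be chosen jointly Borel. This yields a Borel function $p_k$ and a Borel set with $\mu_k$-null sections $K_k(h)$ such that
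$$P_k(ds|h)=p_k(h,s)\,\mu_k(ds)+1_{K_k(h)}(s)\,P_k(ds|h).$$
Both parts of the Lebesgue decomposition are linear contractions. Thus $p_k(h,\cdot)\in L^1(\mu_k)$ and $a_k(h):=P_k(K_k(h)|h)$ are continuous in the actions. Note that $a_1=0$.

**Definition 2.** *The singular mass of $P$ is $\sigma(P):=\max_k\|a_k\|_P$. The model is dominated if $\sigma(P)=0$.*

Relabelling does not change $\sigma$.

**Proposition 1.** *For a regular model the following are equivalent.*

*(i) $P$ is dominated.*

*(ii) Under exploration, the law of $\bar S_N$ is absolutely continuous with respect to $\pi$.*

*(iii) There are $\sigma$-finite measures $\nu_k$ with $P_k(\cdot|H_{k-1})\ll\nu_k$ almost surely under exploration.*

*Proof.* Under (i), an exploration trajectory has density $\prod_kp_k$ with respect to $\pi\otimes\lambda^m$. This gives (ii).

Assume (ii). By Lemma 2, every $\pi$-null set is null under each constant strategy $\bar x$. Applied to $\{s_k\in K_k(\bar s_{k-1},\bar x_{k-1})\}$, this gives $\mathbb E_{\bar x}a_k=0$. Integrating over $\bar x$ yields (iii) with $\nu_k=\mu_k$.

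Under (iii) we have $\mu_k\ll\nu_k$. The set where $d\mu_k/d\nu_k=0$ is $\mu_k$-null, hence almost surely $P_k(\cdot|H_{k-1})$-null. Therefore $a_k(H_{k-1})=0$ almost surely under exploration, and Lemma 2 gives (i). □

Condition (ii) is the absolute continuity of information of Milgrom and Weber [12]. It puts no restriction on the marginals. It fails, for instance, if $S_1$ has no atoms and $S_2=S_1$ with positive probability.

Fix finite Borel partitions $\mathcal C_n$ of $\mathbb S$, each refining the preceding one, which together generate the Borel sets. Repeating terms, we may assume $|\mathcal C_n|=O(\log n)$. A Carathéodory function is *simple* if it depends on the states only through their cells in some $\mathcal C_\ell$.

**Lemma 3.** *(i) For every Carathéodory function $g$ with values in a separable Banach space, there are simple $g_\ell$, with values in the closed convex hull of the range of $g$, such that $\int\max_{\bar x}\|g-g_\ell\|\,d\pi\to0$.*

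*(ii) For regular $P$ and $\varepsilon>0$ there is a model $Q_k(ds|h)=q_k(h,s)\mu_k(ds)$ with simple $q_k$ and $d(P,Q)\le2m\sigma(P)+\varepsilon$.*

*Proof.* (i) Regard $\bar s\mapsto g(\bar s,\cdot)$ as a bounded measurable map into a separable Banach space of continuous functions. Its averages over the products of cells of $\mathcal C_\ell$ converge to it in $L^1(\pi)$.

(ii) Let $\tilde P$ have the densities $\tilde p_k:=p_k+a_k$. Then $\|P_k-\tilde P_k\|=2a_k$, so $d(P,\tilde P)\le2m\sigma(P)$ by Lemma 1.

Suppose $q_1,\dots,q_{k-1}$ have been chosen. As they are bounded, the law of $\bar S_{k-1}$ under $Q_\vartheta$ is at most a constant times $\mu_1\otimes\dots\otimes\mu_{k-1}$, uniformly in $\vartheta$. Apply (i) to $h\mapsto\tilde p_k(h,\cdot)\in L^1(\mu_k)$. The approximation has compact range in $L^1(\mu_k)$, so averaging it over fine cells in $s_k$ changes it uniformly little. We obtain a simple density $q_k$ such that $h\mapsto\|\tilde P_k(\cdot|h)-Q_k(\cdot|h)\|$ has seminorm $\|\cdot\|_Q$ at most $\varepsilon/N$. Lemma 1 completes the proof. □

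## 4 Stability of the Estimated Problems

Choose finite continuous partitions of unity $(\chi_{n,i})_i$ on $\mathbb A$ whose supports have diameters at most $\rho_n\to0$. Repeating terms, we may assume $\max_i(\int\chi_{n,i}\,d\lambda)^{-1}=O(\log n)$. This also bounds the number of indices $i$. Put
$$\kappa_n(x,y):=\sum_i\frac{\chi_{n,i}(x)\chi_{n,i}(y)}{\int\chi_{n,i}\,d\lambda}.$$
Then $\kappa_n(x,\cdot)$ is a $\lambda$-probability density supported within distance $\rho_n$ of $x$.

Let $\hat\mu_k$ be the empirical measure of $S_k^1,\dots,S_k^n$. For cells $C_1,\dots,C_k\in\mathcal C_n$ define
$$r_k(C_1,\dots,C_k;\bar x_{k-1}):=\frac1n\sum_{t=1}^n\prod_{j\le k}1_{C_j}(S_j^t)\prod_{j<k}\kappa_n(x_j,X_j^t)+\frac{\hat\mu_k(C_k)}n.\tag{3}$$
For a history with $s_j\in C_j$, $j<k$, set
$$P_k^{(n)}(\cdot|h_{k-1}):=\frac{\sum_Cr_k(C_1,\dots,C_{k-1},C;\bar x_{k-1})\,\hat\mu_k(\cdot|C)}{\sum_Cr_k(C_1,\dots,C_{k-1},C;\bar x_{k-1})}.\tag{4}$$
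The sums run over the cells with $\hat\mu_k(C)>0$. Thus the next cell is drawn according to the observed transitions, and the next state is drawn from *all* observations of stage $k$ in that cell. The model $P^{(n)}$ is regular, and each kernel has at most $n$ atoms.

**Theorem 1.** *Let $P$ be regular and the problem continuous. For the estimator (4), almost surely,*
$$\limsup_{n\to\infty}\|f_k^{(n)}-f_k\|_P\le10mN\sigma(P),\qquad k=0,\dots,m,$$
*and all plug-in strategies satisfy*
$$\limsup_{n\to\infty}\,(\mathbb E_{\vartheta_n}F-V)\le20m^2N\sigma(P).$$
*In particular, if $P$ is dominated, then $V^{(n)}\to V$ and the loss tends to zero.*

The exceptional null set may depend on the problem.

*Proof.* Take $Q$ from Lemma 3 and put $\tau:=d(P,Q)$. Let $L\ge1$ bound the $q_k$, and let $n$ be so large that they depend on the states only through $\mathcal C_n$. Write $g_k,\Psi_k$ for the functions $f_k,\Phi_k$ of $Q$. All limits below hold almost surely.

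*Step 1: cell probabilities.* Put $u_k(h):=\sum_{C\in\mathcal C_n}|P^{(n)}_k(C|h)-Q_k(C|h)|$. We claim that
$$\limsup_n\|u_k\|_Q\le2\tau.\tag{5}$$
Both $u_k$ and $Q$ depend on the states only through cells. By backward induction, $\|u_k\|_Q$ is attained by a strategy $\vartheta$ with the same property.

For a path $\gamma=(\gamma',C)$ of $k$ cells, let $\bar x(\gamma')$ be the first $k-1$ decisions of $\vartheta$. Put $r(\gamma):=r_k(\gamma;\bar x(\gamma'))$ and $b(\gamma):=Q_\vartheta(\bar S_k\in\gamma)$, and let $r(\gamma'),b(\gamma')$ be the sums over $C$. Since
$$\Big|b(\gamma')\frac{r(\gamma)}{r(\gamma')}-b(\gamma)\Big|\le|b(\gamma')-r(\gamma')|\frac{r(\gamma)}{r(\gamma')}+|r(\gamma)-b(\gamma)|,$$
we have $\|u_k\|_Q\le2\sum_\gamma|r(\gamma)-b(\gamma)|$.

The first term of (3) is a convex combination, with weights $\prod_j\chi_{n,i_j}(x_j)$, of $O(\log^mn)$ sample means. These do not depend on $\bar x_{k-1}$, and their summands are $O(\log^mn)$. By Hoeffding's inequality and the Borel–Cantelli lemma, $r_k$ differs from the expectation of that term by $O(n^{-1/3})$, uniformly in the cells and actions.

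At $\bar x(\gamma')$ this expectation equals $P_{\vartheta'}(\bar S_k\in\gamma)$, where $\vartheta'$ replaces each decision $x$ of $\vartheta$ by a draw from $\kappa_n(x,y)\lambda(dy)$. Replacing $P_{\vartheta'}$ by $Q_{\vartheta'}$ costs at most $\tau$ in the sum over $\gamma$. Replacing $Q_{\vartheta'}$ by $Q_\vartheta$ costs $o(1)$, because the actions move by at most $\rho_n$ and the $q_j$ are uniformly continuous in the actions. As there are only $O(\log^Nn)$ paths $\gamma$, (5) follows.

*Step 2: backward induction.* Hoeffding's inequality also gives
$$\eta_n:=L\max_k\sum_{C\in\mathcal C_n}|\hat\mu_k(C)-\mu_k(C)|\to0.$$
Put $v_k(\bar s_{k-1}):=\max_{\bar x_{k-1}}|\int\Psi_kq_k\,d(\hat\mu_k-\mu_k)|$. Starting with $w_N=e_N=0$, define
$$w_{k-1}:=u_k+\int\max_{x_k}w_k\,dQ_k,\qquad e_{k-1}:=L\int e_k\,d\hat\mu_k+v_k+(2N+1)\eta_n.$$
Here $w_k\le2N$ is a Carathéodory function which depends on the states only through $\mathcal C_n$, while $e_k$ does not depend on the actions. We show that
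$$|f_k^{(n)}-g_k|\le w_k+e_k.\tag{6}$$
By induction, $|\Phi_k^{(n)}-\Psi_k|\le\max_{x_k}w_k+e_k$; this is trivial for $k=N$. Write
$$f^{(n)}_{k-1}-g_{k-1}=\int\Phi_k^{(n)}\,d(P_k^{(n)}-q_k\hat\mu_k)+\int(\Phi_k^{(n)}-\Psi_k)q_k\,d\hat\mu_k+\int\Psi_kq_k\,d(\hat\mu_k-\mu_k).$$
The two measures in the first integral have $\hat\mu_k$-densities which are constant on cells. That integral is therefore at most $u_k+\eta_n$ in absolute value. The second is bounded by $\int\max_{x_k}w_k\,dQ_k+2N\eta_n+L\int e_k\,d\hat\mu_k$, and the third by $v_k$. This proves (6). Moreover, (2) and (5) give $\limsup_n\|w_k\|_Q\le2N\tau$.

*Step 3: the remainder.* Let $\pi_k^{(n)}:=\mu_1\otimes\dots\otimes\mu_k\otimes\hat\mu_{k+1}\otimes\dots\otimes\hat\mu_N$. For every bounded Borel function $c$,
$$\int c\,d\pi_k^{(n)}\to\int c\,d\pi.\tag{7}$$
Indeed, the left side averages over tuples of trajectories, and all but a fraction $O(1/n)$ of the tuples have distinct entries. Its bias is thus $O(1/n)$. Changing one trajectory changes it by $O(1/n)$, so McDiarmid's inequality and the Borel–Cantelli lemma apply.

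We have $\|e_k\|_Q\le L^k\int e_k\,d\pi$. By the recursion for $e_k$, this tends to zero if $\int v_j\,d\pi_k^{(n)}\to0$ for all $j>k$. Given $\varepsilon'>0$, Lemma 3(i) provides a simple $\zeta$ such that $c:=\max_{\bar x}|\Psi_jq_j-\zeta|$ has $\pi$-integral below $\varepsilon'$. For large $n$,
$$v_j\le\int c\,d\hat\mu_j+\int c\,d\mu_j+\eta_n\sup|\zeta|.$$
Now (7) yields $\limsup_n\int v_j\,d\pi_k^{(n)}\le2\varepsilon'$. Hence $\|e_k\|_Q\to0$.

*Step 4: conclusion.* By (6) and Lemma 1, $\limsup_n\|f_k^{(n)}-f_k\|_Q\le4N\tau$. Passing from $Q$ to $P$ adds at most $\tau$. Since $\tau\le2m\sigma(P)+\varepsilon$, the first assertion follows as $\varepsilon\to0$ along a sequence. Finally, (1) gives
$$\mathbb E_{\vartheta_n}F-V=\sum_{k=1}^m\mathbb E_{\vartheta_n}\big[f_k(H_k)-\Phi_k(H_{k-1},S_k)\big].$$
The $k$-th bracket is at most $2\max_{x_k}|f_k^{(n)}-f_k|$, and (2) yields the second assertion. □

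For exogenous $P$ one may take $\kappa_n\equiv1$. The proof is unchanged, since the $q_k$ can then be chosen independent of the actions. In this case (4) defines an ordinary finite scenario tree.

For the optimal values, semicontinuity in the actions is enough.

**Corollary 1.** *Let $P$ be regular and dominated. Suppose that, for fixed states, $F$ is l.s.c. and the $D_k$ have closed graphs. Then the estimator (4) satisfies $V^{(n)}\to V$ almost surely.*

*Proof.* Fix an admissible strategy $(\delta_k)$. The problem with constraint sets $\{\delta_k(\bar s_k)\}$, and with these decisions substituted into $F$, is continuous. Applying Theorem 1 along a minimizing sequence of strategies gives $\limsup V^{(n)}\le V$.

Let $\tilde F$ equal $F$ on admissible trajectories and $+\infty$ elsewhere. The Carathéodory functions
$$F_j(\bar s,\bar x):=\min\Big\{j,\ \min_{\bar y}\big(\tilde F(\bar s,\bar y)+j\operatorname{dist}(\bar x,\bar y)\big)\Big\}$$
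increase to $\tilde F$. Let $V_j$ be their unconstrained optimal values. Theorem 1, after scaling, gives $\liminf V^{(n)}\ge V_j$.

Increasing limits commute with integrals and, for continuous functions, with minima over $\mathbb A$. So the Bellman functions of the $F_j$ increase to a solution of the recursion for $\tilde F$ which is l.s.c. in the actions. Selection gives a strategy with $\mathbb E_\vartheta\tilde F=\lim V_j\le1$. It is admissible after a change on a null set, whence $\lim V_j\ge V$. □

## 5 Necessity of Domination for Optimal Strategies

All uncountable standard Borel spaces are isomorphic, so we may take $\mathbb S=(0,1)$. For $0<\varepsilon<1$, let $\xi_0,\xi_1,\dots$ be independent, with $\xi_j$ uniform on $[-\varepsilon4^{-j}/8,\varepsilon4^{-j}/8]$. Put
$$\psi(y):=y+y(1-y)\sum_{j\ge0}\xi_jy^j.$$
Then $\psi$ is an analytic bijection of $(0,1)$ with $\psi'>1/2$ and $|\psi(y)-y|<\varepsilon$.

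**Lemma 4.** *Let $z_1,\dots,z_q\in(0,1)$ be distinct, and let $E$ be a Lebesgue-null Borel set containing none of them. For every kernel $\kappa$ from $(0,1)^q$ to $(0,1)$,*
$$\kappa\big(\psi^{-1}(E)\,\big|\,\psi^{-1}(z_1),\dots,\psi^{-1}(z_q)\big)=0\quad\text{almost surely.}$$

*Proof.* Condition on the $\xi_j$ with $j>q$ and put $y_i:=\psi^{-1}(z_i)$. Given $y_1,\dots,y_q$ and $\xi_q$, the equations $\psi(y_i)=z_i$ form a nonsingular Vandermonde system for $\xi_0,\dots,\xi_{q-1}$. Thus the smooth map $(\xi_0,\dots,\xi_q)\mapsto(y_1,\dots,y_q,\xi_q)$ has a smooth left inverse, and its image has a Lebesgue density. Furthermore,
$$\psi(y)=A(y;y_1,\dots,y_q)+\xi_q\,y(1-y)\prod_i(y-y_i),$$
where $A$ does not involve $\xi_q$. Given $y_1,\dots,y_q$, the variable $\psi(y)$ therefore has a density for every $y\notin\{y_1,\dots,y_q\}$. For $y=y_i$ it equals $z_i\notin E$. The assertion follows from Fubini's theorem. □

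**Theorem 2.** *Let $\mathbb S=(0,1)$, let $P$ be regular and $0<\varepsilon<\sigma(P)$. For every estimator there are*

*(i) a relabelling $\varphi$ which changes only one state, by an increasing analytic diffeomorphism within distance $\varepsilon$ of the identity, and*

*(ii) a continuous problem with at most two admissible decisions at each history,*

*such that, in the model $\varphi P$, almost surely every plug-in strategy has loss greater than $\sigma(P)-\varepsilon$ for every $n$.*

*Proof.* Choose $k\le m$ and $\vartheta=(\delta_j)$ with $\mathbb E_\vartheta a_{k+1}(H_k)>\sigma(P)-\varepsilon/2$. Let $h(\bar s_k)$ be the history generated by $\vartheta$, and let $R$ be the law of $\bar S_k$ under $P_\vartheta$.

There is a Borel set $B$ with $\mu_{k+1}(B)=1$ on which Lebesgue measure is absolutely continuous with respect to $\mu_{k+1}$. The sets $E(\bar s_k):=K_{k+1}(h(\bar s_k))\cap B$ are null for both measures. By Lemma 2, $P_\vartheta(S_{k+1}\in B)=1$. Hence
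$$P_\vartheta\big(S_{k+1}\in E(\bar S_k)\big)>\sigma(P)-\varepsilon/2.\tag{8}$$

Draw the exploration trajectories from $P$ and, independently, draw $\psi$. Hand the estimator the data with $S^t_{k+1}$ replaced by $\psi^{-1}(S^t_{k+1})$. For fixed $\bar s_k$, almost surely no $S^t_{k+1}$ lies in $E(\bar s_k)$. Conditionally on the original trajectories, Lemma 4 therefore gives
$$P^{(n)}_{k+1}\big(\psi^{-1}(E(\bar s_k))\,\big|\,h(\bar s_k)\big)=0\tag{9}$$
almost surely. By Fubini's theorem we can fix $\psi$ such that, for almost all data, (9) holds for all $n$ and $R$-almost all $\bar s_k$. Put $\varphi_{k+1}:=\psi^{-1}$ and leave the other states unchanged.

For $j<k$ let $D_j:=\{\delta_j(\bar s_j)\}$, and for $j>k$ let $D_j$ be a fixed singleton. Let $D_k:=\{\delta_k(\bar s_k),\delta'(\bar s_k)\}$, where $\delta'$ is Borel and everywhere different from $\delta_k$. With
$$\omega:=\frac{\operatorname{dist}(x_k,\delta'(\bar s_k))}{\operatorname{dist}(x_k,\delta'(\bar s_k))+\operatorname{dist}(x_k,\delta_k(\bar s_k))}$$
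define
$$F:=\omega\,1\{\psi(s_{k+1})\in E(\bar s_k)\}+(1-\omega)\,\varepsilon/2.$$
Thus $\delta'$ buys insurance at the price $\varepsilon/2$, and $V\le\varepsilon/2$. By (9), the estimated model regards the insured event as impossible, so a plug-in strategy chooses $\delta_k$ for $R$-almost all $\bar s_k$. By (8), its true expected cost exceeds $\sigma(P)-\varepsilon/2$. □

Theorems 1 and 2 answer the question of the introduction.

**Corollary 2.** *Let $\mathcal M$ be a class of regular models which is closed under relabelling. There is an estimator whose loss tends to zero almost surely for every $P\in\mathcal M$ and every continuous problem if and only if all models in $\mathcal M$ are dominated.*

## 6 Necessity of Domination for Optimal Values

A scenario tree need not prescribe decisions at new histories, so Theorem 2 does not apply if only the optimal value is wanted. We now consider exogenous models and identify them with laws on $\mathbb S^N$. An estimator is a law $\hat P_n$ depending measurably on $n$ independent state paths. It is *value-consistent at* $P$ if its optimal value converges in probability to that of $P$ for every continuous problem.

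Some undominated laws can be handled in this weaker sense. If $m=1$ and $S_2$ is a function of $S_1$, the empirical measure is value-consistent. The next theorem shows that such a gain always has to be paid for on the dominated laws, at all of which the tree of Section 4 is value-consistent.

**Theorem 3.** *Let $\hat P_n$ be value-consistent at every dominated law, and let $P$ be a law which is not dominated. Then there are a relabelling $\varphi$, a Borel set $B$ with $(\varphi P)(B)>0$, and a sequence $n_j\to\infty$ such that $\hat P_{n_j}(B)\to0$ almost surely under sampling from $\varphi P$. In particular, $\hat P_n$ is not value-consistent at $\varphi P$.*

*Proof.* Identify $\mathbb S$ with the disjoint union of $\mathbb N$ and $\Gamma:=\{0,1\}^{\mathbb N}$. Let $\beta$ be the fair-coin measure on $\Gamma$, and let $\nu$ be the sum of $\beta$ and counting measure on $\mathbb N$. Atomless Borel probability measures on standard Borel spaces are all isomorphic [8, Theorem 17.41]. After a first relabelling we may therefore assume that all marginals of $P$ are absolutely continuous with respect to $\nu$. By Proposition 1 there is a Borel set $K$ with $\nu^N(K)=0<P(K)$.

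Given integers $0=\ell_1<\ell_2<\dots$, call the digits in positions $\ell_j+1,\dots,\ell_{j+1}$ the $j$-th block. For each word $w$ of length $\ell_j$, choose an independent uniform permutation of the possible $j$-th blocks, and apply it to the block following the prefix $w$. This defines a random bijection of $\Gamma$, which we extend by the identity on $\mathbb N$. It has the following property.

(∗) Given its action on the first $\ell_j$ digits, points with distinct prefixes of length $\ell_j$ have images whose later digits are independent fair coin flips.

Let $\varphi_1,\dots,\varphi_N$ be independent copies. Let $Z=(Z^1,\dots,Z^n)$ be an independent sample from $P$, and put $Y^t:=\varphi(Z^t)$. The estimator is computed from $Y$. Denote by $T_n$ the set of paths which take two coordinates in $\Gamma$ from the same observation:
$$T_n:=\{s:\ s_i=Y_i^t\in\Gamma\text{ and }s_k=Y_k^t\in\Gamma\text{ for some }t\le n\text{ and }i<k\}.$$

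*Step 1: $\hat P_n(\varphi(K)\setminus T_n)=0$ almost surely.* In each coordinate, the entries of $Z$ lying in $\Gamma$ are almost surely distinct. By (∗), the law of $Y$ given $Z$ is absolutely continuous with respect to $\nu^{nN}$. Hence the law of $Z$ given $Y$ is almost surely absolutely continuous with respect to $P^n$.

Fix such a $Y$ and a path $s\notin T_n$. If $s_k\in\mathbb N$, then $\varphi_k^{-1}(s_k)=s_k$. If $s_k=Y_k^t\in\Gamma$, then $\varphi_k^{-1}(s_k)=Z_k^t$. Different $k$ of this second kind have different $t$, so under $P^n$ these coordinates are independent, with $\nu$-densities.

Each remaining $s_k$ is separated from all $Y_k^t$ by a prefix of some length $\ell_j$. The permutations which determine the later digits of $\varphi_k^{-1}(s_k)$ were not used in forming $Y$. Given $(Z,Y)$, these remaining coordinates of $\varphi^{-1}(s)$ are therefore independent, with $\beta$-densities.

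As $\nu^N(K)=0$, Fubini's theorem shows that $\varphi^{-1}(s)\in K$ has conditional probability zero given $Y$. Integration with respect to $\hat P_n(ds)$ proves the claim.

*Step 2: smoothed laws.* Let $Q$ arise from some law by replacing, in every coordinate lying in $\Gamma$, all digits after the first $\ell$ by fresh coin flips. We claim that $\mathbb E\hat P_n(T_n)\to0$ if $Y$ is sampled from $Q$.

Since $Q\ll\nu^N$, the estimator is value-consistent at $Q$. Let $C\subset\Gamma$ be a cylinder of length $\ell'>\ell$, and put $\eta:=2^{\ell-\ell'}$. For $k\ge2$, consider the problem of choosing at stage $k-1$ between the costs $1-\eta$ and $1-1_C(s_k)$. Under a law $R$ with kernels $R_k$, its value is
$$1-\eta-\int\big(R_k(C|\bar s_{k-1})-\eta\big)^+\,dR.$$
The integral vanishes for $R=Q$, so it tends to zero in probability for $R=\hat P_n$. Summing over the finitely many $C$ gives
$$\limsup_n\mathbb E\int\max_C\hat P_{n,k}(C|\bar s_{k-1})\,d\hat P_n\le\eta.$$
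For given $i<k$ and $\bar s_{k-1}$, at most one $t$ satisfies $s_i=Y_i^t\in\Gamma$. So at most one value $s_k\in\Gamma$ puts the path into $T_n$ through the pair $(i,k)$. Therefore $\limsup_n\mathbb E\hat P_n(T_n)\le N^2\eta$. Letting $\ell'\to\infty$ proves the claim.

*Step 3: choice of the blocks.* Suppose $\ell_1,\dots,\ell_j$ are chosen. There are finitely many possible actions of $\varphi$ on the first $\ell_j$ digits. Applying one of them to $P$ and refreshing all later digits gives a law $Q$ as in Step 2. Choose $n_j>n_{j-1}$ such that $\mathbb E\hat P_{n_j}(T_{n_j})\le2^{-j}$ for all these $Q$.

Now let $\ell_{j+1}$ be large. With high probability, the entries of $Z^1,\dots,Z^{n_j}$ in $\Gamma$ have, in each coordinate, distinct prefixes of length $\ell_{j+1}$. On this event, the $j$-th blocks of images with a common prefix of length $\ell_j$ are drawn without replacement from $2^{\ell_{j+1}-\ell_j}$ possibilities. All later digits are fresh by (∗). Hence we can fix $\ell_{j+1}$ so that, given the action on the first $\ell_j$ digits, the law of $(Y^1,\dots,Y^{n_j})$ is within $2^{-j}$ of $Q^{n_j}$ in total variation, whatever the later $\ell_i$ are.

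Together with Step 1 this gives $\mathbb E\hat P_{n_j}(\varphi(K))\le2^{1-j}$, where the expectation includes $\varphi$. These bounds are summable. So for almost every $\varphi$ we have $\hat P_{n_j}(\varphi(K))\to0$ almost surely, whereas $(\varphi P)(\varphi(K))=P(K)>0$. Take $B:=\varphi(K)$. The costs $F=1_B$ give the last assertion. □

For laws $R,R'$ on $[0,1]^2$, the nested distance is the infimum of
$$\int\Big(|s-s'|+W_1\big(R_2(\cdot|s),R'_2(\cdot|s')\big)\Big)\,d\alpha(s,s')$$
over the couplings $\alpha$ of the first marginals. Here $W_1$ is the Kantorovich distance.

**Corollary 3.** *No estimator $\hat P_n$ has both of the following properties for every law $P$ on $[0,1]^2$:*

*(i) $\hat P_n(B)\to P(B)$ in probability for each Borel set $B$;*

*(ii) $\hat P_n\to P$ in probability in the nested distance.*

*Proof.* Take $m=1$ and $\mathbb A=\{0,1\}$. Constraints can be removed by assigning the cost $1$ to forbidden actions. Write $V(R,F)$ for the optimal value under $R$. For Lipschitz costs $G$, the map $V(\cdot,G)$ is Lipschitz in the nested distance. Moreover,
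$$|V(R,F)-V(R,G)|\le\int\max_x|F-G|\,dR.$$
For $R=P$ the right side can be made arbitrarily small by the choice of $G$. By (i), the right side for $R=\hat P_n$ converges in probability to that for $R=P$. Thus (i) and (ii) imply value-consistency at every $P$, contradicting Theorem 3. □

Each property alone is attainable: (i) by the empirical measure, and (ii) by the adapted empirical measure [2]. Convergence in total variation implies both, the second by Lemma 1. Corollary 3 therefore strengthens the statement of [5] that no estimator converges in total variation for all laws.

Theorems 2 and 3 concern approximations of the model. They do not restrict methods which use the cost function already when processing the data. We have not optimized the dependence on $m$ in Theorem 1.

## References

1. B. Acciaio and S. Hou. Convergence of adapted empirical measures on $\mathbb R^d$. arXiv:2211.10162.
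2. J. Backhoff, D. Bartl, M. Beiglböck, and J. Wiesel. Estimating processes in adapted Wasserstein distance. Ann. Appl. Probab. 32: 529–550, 2022.
3. A.R. Barron, L. Györfi, and E.C. van der Meulen. Distribution estimation consistent in total variation and in two types of information divergence. IEEE Trans. Inform. Theory 38: 1437–1454, 1992.
4. L.D. Brown and R. Purves. Measurable selections of extrema. Ann. Statist. 1: 902–912, 1973.
5. L. Devroye and L. Györfi. No empirical probability measure can converge in the total variation sense for all distributions. Ann. Statist. 18: 1496–1499, 1990.
6. F. Dufour and T. Prieto-Rumeau. Approximation of average cost Markov decision processes using empirical distributions and concentration inequalities. Stochastics 87: 273–307, 2015.
7. A.D. Kara and S. Yüksel. Robustness to incorrect system models in stochastic control. SIAM J. Control Optim. 58: 1144–1182, 2020.
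8. A.S. Kechris. Classical Descriptive Set Theory. Springer, 1995.
9. D.S.T. Keehan and J.O. Royset. Epi-consistent approximation of stochastic dynamic programs. arXiv:2501.19028.
10. H.-J. Langen. Convergence of dynamic programming models. Math. Oper. Res. 6: 493–512, 1981.
11. A. Mänz and S. Vogel. On stability of multistage stochastic decision problems. In: Recent Advances in Optimization. Springer, 2006.
12. P.R. Milgrom and R.J. Weber. Distributional strategies for games with incomplete information. Math. Oper. Res. 10: 619–632, 1985.
13. E. Paparoditis and D.N. Politis. The local bootstrap for Markov processes. J. Statist. Plann. Inference 108: 301–328, 2002.
14. G.Ch. Pflug and A. Pichler. From empirical observations to tree models for stochastic optimization: convergence properties. SIAM J. Optim. 26: 1715–1740, 2016.
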